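# POSITIVE SEMIDEFINITENESS OF PIECEWISE-LINEAR COVARIANCE SURFACES IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A piecewise-linear surface is a convenient model for dependence among ordered variables, but it describes a stochastic process only if it is valid, that is, positive semidefinite on every grid. This paper asks which surfaces are valid. We prove that no algorithm decides whether $\sum_j\pm|a_js+b_jt+c_j|$, with integer coefficients, is a covariance function on $[0,1]$. The difficulty depends on the directions of the creases. If their slopes are, up to sign, powers of one integer, validity reduces exactly to a semidefinite program. Any two multiplicatively independent rational slopes generate a model with fixed creases in which validity is undecidable. We also determine which numbers these surfaces produce. The least constant that makes a surface valid can be any lower semicomputable real, and the forecast errors of valid surfaces are exactly the nonnegative upper semicomputable reals. A Brownian floor restores computability.

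## 1 INTRODUCTION

Every covariance model must assign nonnegative variance to every linear combination of observations. A model that fails this requirement can produce negative prediction variances (Armstrong & Jabin, 1981). For stationary processes, Bochner's theorem and the criterion of Pólya (1949) provide tests of validity. Nonstationary surfaces are usually built to be valid, or repaired by discarding negative eigenvalues, as in functional data analysis (Yao et al., 2005).

Anonymous (2027) recently proposed estimating the covariance of ordered variables by a surface with few slope changes. That work identifies positive semidefiniteness as a central difficulty and enforces it on the observation grid. Its motivating examples, yield curves and electricity loads, are indexed by a continuum. Using a fitted surface at a new maturity or sampling rate requires validity on other grids as well. One would therefore like a description of the valid piecewise-linear surfaces, at least when the slope-change locations are known.

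The problem appears finite. The surface is specified by finitely many rational numbers, and its nonnegativity, convexity and Lipschitz constant can be read from them. Nevertheless, we show that the validity constraint can express the halting problem.

The reason is that an oblique crease correlates the increments of the process on one interval with rescaled increments on another. Creases can therefore multiply Fourier frequencies by fixed numbers and test them for divisibility. With two independent multipliers, the prime exponents of a frequency become the counters of a universal machine.

The paper makes three contributions.

- We prove that validity is undecidable, even in one fixed model. Among groups of slopes containing an integer greater than one, it is decidable exactly for the cyclic groups, where we give an exact semidefinite program.
- We characterize all validity thresholds and all forecast errors of rational surfaces. Moreover, no algorithm distinguishes a perfectly predictable value from an almost unpredictable one, even when the surface is known to be valid.
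- We show that the margin of validity relative to Brownian motion is always computable. When that margin is positive, the forecast error is computable too.

## 2 RELATED WORK

**Valid Covariance Models.** Barry & Ver Hoef (1996) construct valid piecewise-linear variograms from moving averages of step functions. Gneiting et al. (2001) study when a constant minus a variogram is locally a covariance. Both concern dependence through the lag, whose creases have slope one. We allow other slopes.

**Deciding Operator Positivity.** Helton et al. (2004) prove an exact Positivstellensatz for isometries. Our semidefinite program adapts their extension of truncated moment data, adding a reflection and a realization by functions on an interval. Fritz et al. (2014) show that operator norms are computable for finitely presented amenable groups with decidable word problem. Our Brownian-margin result uses the same principle.

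**Undecidability.** The closest negative result we know is that of Mehta et al. (2023), for positivity in tensor products of free algebras. Noncomputability is also known for conditioning (Ackerman et al., 2011) and spectral factorization (Boche & Pohl, 2020), where the input distribution or spectrum is specified by a program. To our knowledge, no such result was known for piecewise-linear kernels.

Our constructions borrow several ideas. Storing counters in prime exponents is due to Minsky (1967) and Conway (1972). Operators implementing arithmetic maps occur in Berg & Meinardus (1994), Cuntz (2008) and Mori (2024). Grabowski (2014) encodes computations in kernels of operators. Theorem 5.4 is analogous in form to the entropy characterization of Hochman & Meyerovitch (2010).

## 3 PROBLEM FORMULATION

This section defines the surfaces, represents their creases by operators, and describes how these operators act on frequencies. Section 4 gives the algorithms and Section 5 the impossibility results. Proofs are in the appendices.

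### 3.1 Ordered Coordinates and Valid Surfaces

A *surface* is a continuous symmetric function $C:[0,1]^2\to\mathbb R$ that is affine on each triangle of a finite triangulation with rational vertices. It is *rational* if its vertex values are rational. The vertices, triangles and values form the input to an algorithm. A *model* is the real span of finitely many rational surfaces.

A *crease* is an edge across which the gradient jumps. It is *oblique* if it is parallel to neither axis. For a multiplicative group $\Gamma\subseteq\mathbb Q_{>0}$, let $\mathcal S_\Gamma$ consist of the surfaces whose oblique creases lie on lines $t=as+c$ with $|a|\in\Gamma$.

We call $C$ *valid* if $(C(t_i,t_j))_{i,j}$ is positive semidefinite (PSD) for every finite set of points.

Two observations connect this definition to the matrices of Anonymous (2027). First, a surface with $J$ creases has at most $2Jp$ nonzero row-wise second divided differences on a grid of size $p$. Second, freeing the variances does not repair an invalid surface. Spreading each coefficient of a negative contrast over $\lfloor\epsilon p\rfloor$ neighboring points, for small fixed $\epsilon$, gives an eigenvalue at most $-cp$ on all large uniform grids, where $c>0$. No bounded diagonal correction removes it.

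We also study two numerical quantities:
$$
x^\star(C)=\inf\{x\in\mathbb R:C+x\text{ is valid}\},\qquad
\sigma^2(C)=\operatorname{Var}(Y_1\mid Y_s,\ 0\le s\le\tfrac12).
$$
The first is the *validity threshold*. The second is the *forecast error*, defined for valid $C$ through the centered Gaussian process $Y$ with covariance $C$.

A real number is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rationals. It is *upper semicomputable* if its negative is lower semicomputable. It is *computable* if both hold.

### 3.2 Creases and Echo Operators

An *echo* of slope $a\ne0$ is an operator on $L^2[0,1]$ of the form
$$
(Wf)(x)=\mathbf 1_I(x)f(ax+c).
$$
Here $a$, $c$ and the endpoints of the interval $I$ are rational, and both $I$ and $aI+c$ lie in $[0,1]$. An *echo operator* is a finite real combination of echoes. It is *rational* if the coefficients are rational.

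Rational echo operators are closed under products and adjoints, which respectively multiply and invert slopes. They preserve *rational step functions*, meaning those with rational values and breakpoints. Write $\chi_t=\mathbf 1_{[0,t]}$.

**Lemma 3.1 (Operator representation).** *The surfaces in $\mathcal S_\Gamma$ are exactly the functions*
$$
C(s,t)=c_0+\langle\eta,\chi_s+\chi_t\rangle+\langle\chi_s,T\chi_t\rangle,\tag{1}
$$
*where $c_0\in\mathbb R$, $\eta$ is a step function with rational breakpoints, and $T$ is a self-adjoint echo operator with slopes in $\pm\Gamma$. Both conversions preserve rationality and are computable. The surface is valid if and only if*
$$
Q_C(m,f):=c_0m^2+2m\langle\eta,f\rangle+\langle f,Tf\rangle\ge0
\quad\text{on }\mathbb R\oplus L^2[0,1].\tag{2}
$$

In particular, $C_T(s,t):=\langle\chi_s,T\chi_t\rangle$ is valid exactly when $T\succeq0$. All our operators are real, so we may also test positivity on complex functions.

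### 3.3 Programs on Frequencies

Divide $[0,1]$ into $d$ equal cells, called *states*. For a state $q$ and $k\in\mathbb Z$, put
$$
e_{q,k}(x)=\sqrt d\,e^{2\pi ikdx}\mathbf 1_q(x).
$$
These functions form an orthonormal basis. Let $f_q\in\ell^2(\mathbb Z)$ denote the coefficients of $f$ in state $q$.

A *program* is a finite list of instructions. Each has a source state $q$, a target state $q'$, a test, a multiplier $\gamma\in\mathbb Q_{>0}$, and a weight $w\in\mathbb Q$. A test is a Boolean combination of conditions $r\mid k$. The instruction acts by
$$
e_{q,k}\longmapsto w\,e_{q',\gamma k}
$$
if $k$ passes the test and $\gamma k\in\mathbb Z$. It sends all other basis vectors to zero. The *transition operator* $A$ is the sum of the instructions.

**Lemma 3.2 (Programs are echo operators).** *The transition operator is a rational echo operator whose slopes are among the multipliers. Its norm is at most the sum of the absolute weights.*

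## 4 SDP-BASED ALGORITHM AND A BROWNIAN FLOOR

Fix an integer $b\ge2$ and a model contained in $\mathcal S_{\langle b\rangle}$. Let $d$ be a common denominator of all vertex coordinates. Choose $\ell\ge1$ such that all oblique creases have absolute slope in $[b^{-\ell},b^\ell]$.

Define zooms and a reflection by
$$
(X_ig)(x)=g\Big(\frac{x+i}{b}\Big),\quad 0\le i<b,
\qquad (Rg)(x)=g(1-x).
$$
They fix constants and satisfy
$$
\frac1b\sum_iX_i^*X_i=I,\qquad R=R^*=R^{-1},\qquad X_iR=RX_{b-1-i}.\tag{3}
$$
For a word $w$ in the digits, let $X_w$ be the corresponding product. Given $(m,f)$, let $g_0$ be the constant function $m$. Let $g_1,\dots,g_d$ be the restrictions of $f$ to the cells, each rescaled to $[0,1]$. Consider the Gram matrix $G$ of
$$
g_0,\qquad X_wR^\varepsilon g_j\quad
(|w|\le\ell,\ \varepsilon\in\{0,1\},\ 1\le j\le d).\tag{4}
$$

The echo of an oblique crease maps a union of cells onto a union of cells. If its slope is $\pm b^n$ with $n\ge0$, each target cell has a $b$-adic subinterval of a cell as its preimage. Its quadratic form is therefore a sum of terms $(db^n)^{-1}\langle X_wg_j,R^\varepsilon g_{j'}\rangle$. For $n<0$, change variables first. The other terms of (2) are combinations of $\langle g_0,g_j\rangle$. Hence
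$$
Q_C(m,f)=\Lambda_C(G)
$$
for an explicit functional $\Lambda_C$, linear in both $G$ and the model coefficients.

Now regard (4) as a basis of a formal vector space $\mathcal V$. Let $\mathcal V'$ be spanned by $g_0$ and the symbols with $|w|<\ell$. The rules $R^2=I$, $X_iR=RX_{b-1-i}$ and $X_ig_0=Rg_0=g_0$ define maps $R:\mathcal V\to\mathcal V$ and $X_i:\mathcal V'\to\mathcal V$. Call a PSD form $G$ on $\mathcal V$ *consistent* if
$$
\begin{aligned}
G(Ru,Rv)&=G(u,v) &&(u,v\in\mathcal V),\\
\frac1b\sum_iG(X_iu,X_iv)&=G(u,v) &&(u,v\in\mathcal V').
\end{aligned}\tag{5}
$$

**Theorem 4.1 (Exact test for one base).** *A surface $C$ in the model is valid if and only if*
$$
\min\{\Lambda_C(G):G\text{ consistent},\ \operatorname{tr}G\le1\}=0.
$$
*The matrix $G$ has order at most $1+4db^\ell$. Consequently, the valid members of the model form a semialgebraic cone, and validity is decidable for rational surfaces in $\mathcal S_{\langle b\rangle}$.*

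For arbitrary slopes, we use a continuum counterpart of an eigenvalue floor:
$$
\delta(C)=\sup\{\delta\in\mathbb R:C(s,t)-\delta(1+\min(s,t))\text{ is valid}\}.
$$

**Theorem 4.2 (Computable margin).** *Given a rational surface, one can compute $\delta(C)$ to any prescribed accuracy. If $\delta(C)>0$, one can also compute $\sigma^2(C)$ to any prescribed accuracy.*

Validity is equivalent to $\delta(C)\ge0$. The theorem therefore gives a test that terminates whenever $\delta(C)\ne0$.

## 5 UNDECIDABILITY PROPERTIES

This section shows that the restrictions in Section 4 cannot be dropped.

A *counter machine* has finitely many states and finitely many nonnegative integer counters. It can increment a counter, test it for zero, or decrement it when positive. We use two results of Minsky (1967). Counter machines compute every computable function. Also, there is a deterministic two-counter machine $\mathcal M$ for which
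$$
\mathcal H=\{N:\mathcal M\text{ halts from counters }(N,0)\}
$$
is a complete computably enumerable set. In particular, $\mathcal H$ is undecidable.

### 5.1 Validity with Known Creases

**Theorem 5.1 (Two independent slopes).** *Let $\Gamma\subseteq\mathbb Q_{>0}$ be a noncyclic group. There are rational surfaces $C_0,C_1,C_2\in\mathcal S_\Gamma$ and a rational $\rho\in(0,1)$ such that, for every $N\ge0$ and $\theta_N=\rho^{2N+3}$,*
$$
C^{(N)}:=C_0+\theta_NC_1+\theta_N^2C_2\ \text{ is valid}
\quad\Longleftrightarrow\quad N\notin\mathcal H.
$$

The three surfaces do not depend on $N$, so knowing the crease locations does not help. Invalidity always has a finite rational witness, by continuity. Validity is thus $\Pi^0_1$-complete.

**Corollary 5.2 (Dichotomy).** *If $\Gamma$ contains an integer greater than one, the following are equivalent.*

1. *$\Gamma$ is cyclic.*
2. *Validity is decidable for rational surfaces in $\mathcal S_\Gamma$.*
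3. *Every model contained in $\mathcal S_\Gamma$ has a semialgebraic cone of valid members.*

**Corollary 5.3 (Simple formulas and finite grids).**

1. *It is undecidable whether a symmetric function $\sum_j\pm|a_js+b_jt+c_j|$, with integer coefficients, is valid on $[0,1]$.*
2. *For every computable $F:\mathbb N\to\mathbb N$, some $C^{(N)}$ is invalid but PSD on every set of at most $F(N)$ points.*

The functions in part 1 are ReLU networks with two inputs and one hidden layer. Smoothing does not remove the obstruction: $C$ is valid exactly when the piecewise-polynomial kernel $\int_0^s\int_0^tC$ is valid, and this operation can be repeated.

### 5.2 Thresholds and Forecast Errors

For one integer base, Theorem 4.1 implies that the finite thresholds of rational surfaces are algebraic. For general slopes, the only restriction is the one imposed by approximation on finer grids.

**Theorem 5.4 (Complete characterization).**

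1. *The finite thresholds $x^\star(C)$ of rational surfaces are exactly the lower semicomputable reals.*
2. *The forecast errors $\sigma^2(C)$ of valid rational surfaces are exactly the nonnegative upper semicomputable reals.*

For example, one surface has the noncomputable threshold $\sum_{N\in\mathcal H}4^{-N}$. Validity of $C+x$ is then undecidable for rational $x$, although both the location and the size of every slope change are fixed. In this family, least squares under the validity constraint returns $\max\{\widehat x,x^\star(C)\}$, where $\widehat x$ is the unconstrained fit. It cannot be computed to arbitrary accuracy when the constraint binds.

Part 2 likewise gives a valid surface whose kriging variances on dyadic grids converge at no computable rate. Across surfaces, even rough approximation is impossible.

**Theorem 5.5 (Forecast gap).** *For each rational $\epsilon\in(0,1)$, there is a computable sequence of valid rational surfaces $D_N\in\mathcal S_{\langle2,3\rangle}$ with $D_N(1,1)=1$ such that*
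$$
N\in\mathcal H\ \Longrightarrow\ \sigma^2(D_N)=0,
\qquad
N\notin\mathcal H\ \Longrightarrow\ \sigma^2(D_N)\ge1-\epsilon.
$$

## 6 EXAMPLES

**Lag surfaces.** A piecewise-linear function of $|s-t|$ with rational knots belongs to $\mathcal S_{\{1\}}$. Theorem 4.1 therefore covers the continuous part of the lag family in Anonymous (2027). For $C=-|s-t|$, we have $Q_{C+x}=xm^2-2m\int f+2\|f\|^2$. This recovers the classical threshold $1/2$.

**One base.** Consider
$$
C(s,t)=\min(s,t)+\lambda\{\min(2s,t)+\min(s,2t)\}.
$$
Here $T=I+\sqrt2\lambda(V+V^*)$, where $Vf(x)=\sqrt2\,\mathbf 1_{[0,1/2]}(x)f(2x)$ is a unilateral shift. The spectrum of $V+V^*$ is $[-2,2]$, so $C$ is valid exactly when $|\lambda|\le1/\sqrt8$.

**Several bases.** Apply the reduction of Corollary 5.3 to a search for a counterexample to Goldbach's conjecture. It produces a finite signed sum of absolute values that is a covariance function exactly when the conjecture is true.

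## 7 CONCLUSION

Piecewise-linear covariance surfaces admit no general algorithmic validity test, and their forecast errors can be noncomputable. These results do not affect estimation on a fixed finite grid. They limit what can be certified when an estimate is used on other grids. The hard surfaces are specially constructed, and Section 4 gives two ways to exclude them: restrict the slopes to one integer base, or require a Brownian floor. We leave open cyclic slope groups with a noninteger generator, such as $\langle3/2\rangle$.

## REFERENCES

N. Ackerman, C. Freer, and D. Roy. Noncomputable conditional distributions. In *Logic in Computer Science*, 2011.

Anonymous. Covariance estimation with piecewise-smooth regularization. Submitted to *ICLR*, 2027.

M. Armstrong and R. Jabin. Variogram models must be positive-definite. *Mathematical Geology*, 13, 1981.

R. Barry and J. Ver Hoef. Blackbox kriging: Spatial prediction without specifying variogram models. *Journal of Agricultural, Biological, and Environmental Statistics*, 1, 1996.

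L. Berg and G. Meinardus. Functional equations connected with the Collatz problem. *Results in Mathematics*, 25, 1994.

H. Boche and V. Pohl. On the algorithmic solvability of spectral factorization and applications. *IEEE Transactions on Information Theory*, 66, 2020.

J. Conway. Unpredictable iterations. In *Proceedings of the Number Theory Conference*, Boulder, 1972.

J. Cuntz. C\*-algebras associated with the $ax+b$-semigroup over $\mathbb N$. In *K-Theory and Noncommutative Geometry*. EMS, 2008.

T. Fritz, T. Netzer, and A. Thom. Can you compute the operator norm? *Proceedings of the AMS*, 142, 2014.

T. Gneiting, Z. Sasvári, and M. Schlather. Analogies and correspondences between variograms and covariance functions. *Advances in Applied Probability*, 33, 2001.

Ł. Grabowski. On Turing dynamical systems and the Atiyah problem. *Inventiones Mathematicae*, 198, 2014.

J. W. Helton, S. McCullough, and M. Putinar. A non-commutative Positivstellensatz on isometries. *Journal für die reine und angewandte Mathematik*, 568, 2004.

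M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics*, 171, 2010.

A. Mehta, W. Slofstra, and Y. Zhao. Positivity is undecidable in tensor products of free algebras. arXiv:2312.05617, 2023.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

T. Mori. Application of operator theory for the Collatz conjecture. Preprint, 2024.

G. Pólya. Remarks on characteristic functions. In *Berkeley Symposium on Mathematical Statistics and Probability*, 1949.

A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

F. Yao, H.-G. Müller, and J.-L. Wang. Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association*, 100, 2005.

## A PROOFS FOR THE PROBLEM FORMULATION

*Proof of Lemma 3.1.* The derivative $\partial_tC$ is constant on each triangle. It does not jump across an edge $s=\text{constant}$, since it is a tangential derivative there. For almost every fixed $t$, its jumps as $s$ increases therefore occur only at oblique creases.

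Write such a crease as $\{(x,ax+c):x\in I\}$, and let $j$ be its jump. Summing the jumps and integrating in the second variable gives
$$
C(s,t)-C(s,0)-C(0,t)+C(0,0)
=\sum_{\text{oblique creases}}j|a|\,
\big|\{x\in I:x\le s,\ ax+c\le t\}\big|.
$$
Each length equals $\langle\chi_s,W\chi_t\rangle$ for the corresponding echo. This proves (1), with $\eta(s)=\partial_sC(s,0)$. Symmetry of $C$ makes $T$ self-adjoint.

Conversely, each displayed length is continuous and piecewise affine in $(s,t)$. Its creases are parallel to the axes or lie on $t=as+c$. Both conversions use only rational arithmetic.

Finally,
$$
\sum_{i,j}u_iu_jC(t_i,t_j)=Q_C\Big(\sum_iu_i,\ \sum_iu_i\chi_{t_i}\Big).
$$
Since $\chi_0=0$, these arguments range over all pairs of a real number and a step function. Density proves (2). □

*Proof of Lemma 3.2.* Identify a cell with $\mathbb R/\mathbb Z$, and write $e_k=e^{2\pi ikx}$. For a positive integer $a$, the operator $M_af(x)=f(ax\bmod1)$ is a sum of $a$ echoes of slope $a$. It sends $e_k$ to $e_{ak}$.

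For $\gamma=a/b$ in lowest terms, $M_aM_b^*$ has slope $\gamma$. It sends $e_k$ to $e_{\gamma k}$ when $\gamma k$ is an integer, and to zero otherwise. Also, $P_r=M_rM_r^*$ has slope one and projects onto frequencies divisible by $r$. Tests are polynomials in these commuting projections, and changes of state are translations. Each instruction is its weight times a partial isometry, which gives the norm bound. □

## B PROOFS OF THEOREMS 4.1 AND 4.2

*Proof of Theorem 4.1.* Every Gram matrix of (4) is consistent, so the condition is sufficient. For necessity, we show that every consistent $G$ is a limit of finite sums of such Gram matrices.

**Step 1: extension.** Let $H$ be the Euclidean space $\mathcal V/\ker G$, and let $H'$ be the image of $\mathcal V'$. By (5), $R$ is an orthogonal involution on $H$, and
$$
Uu=b^{-1/2}(X_0u,\dots,X_{b-1}u)
$$
is a well-defined isometry from $H'$ to $H^b$. It intertwines $R$ with
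$$
\widetilde R(h_0,\dots,h_{b-1})=(Rh_{b-1},\dots,Rh_0).
$$
The $\pm1$ eigenspace of $\widetilde R$ contains all vectors $(h,0,\dots,0,\pm Rh)$, so its dimension is at least $\dim H$. We can therefore extend $U$ isometrically to $H$, one eigenspace of $R$ at a time, keeping the intertwining relation. This defines operators $X_i$ on all of $H$ that satisfy (3) and fix $g_0$.

**Step 2: realization.** Let $P$ project onto the span of $g_0$, which may be zero, and put $P^\perp=I-P$. Call a $b$-adic interval of length $b^{-n}$ a level-$n$ interval. Choose a scalar function $\varphi$ supported on $[0,1/b]$, constant on level-2 intervals, with $\int\varphi=0$ and $\|\varphi\|^2=1/2$.

Define linear maps $\Phi_n,\Psi_n:H\to L^2([0,1];H)$ by
$$
(\Phi_0h)(x)=Ph,\qquad
(\Psi_0h)(x)=\varphi(x)P^\perp h+\varphi(1-x)RP^\perp h,
$$
$$
X_i\Phi_n=\Phi_{n-1}X_i,\qquad X_i\Psi_n=\Psi_{n-1}X_i.
$$
On functions, $X_i$ and $R$ act only on the argument. The recursion specifies each function on every level-1 interval. Induction using (3) gives three properties.

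- Both maps intertwine $R$, and $\Phi_n^*\Phi_n+\Psi_n^*\Psi_n=I$.
- $\Phi_nh$ takes values in $PH$, while $\Psi_nh$ takes values in $P^\perp H$.
- $\Psi_nh$ is constant on level-$(n+2)$ intervals and has mean zero on level-$(n+1)$ intervals. Thus the $\Psi_n$ have mutually orthogonal ranges.

Since $X_ig_0=g_0$, relation (3) gives $b^{-1}\sum_iPX_i=P$. Hence $(\Phi_nh)_n$ is an $L^2$-bounded martingale for the $b$-adic filtration. Its limit defines a map $\Phi$ intertwining $R$ and every $X_i$. Put
$$
K_n=\Phi+n^{-1/2}\sum_{j=1}^n\Psi_j.
$$
Then $RK_n=K_nR$, the function $K_ng_0$ is constant, and
$$
K_n^*K_n=\Phi^*\Phi+\frac1n\sum_{j=1}^n(I-\Phi_j^*\Phi_j)\longrightarrow I,
$$
$$
X_iK_n-K_nX_i=n^{-1/2}(\Psi_0-\Psi_n)X_i\longrightarrow0.
$$
It follows that the Gram matrix (4), formed from the functions $K_ng_j$, converges to $G$. In an orthonormal basis of $H$, that matrix is a sum of Gram matrices from scalar pairs $(m,f)$. Validity therefore implies $\Lambda_C(G)\ge0$.

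The remaining assertions follow from effective quantifier elimination over the reals (Tarski, 1951). □

**Lemma B.1 (Computable norm).** *The norm of a given self-adjoint rational echo operator can be computed to any accuracy.*

*Proof.* Extend $T$ by zero to $L^2(\mathbb R)$. Write
$$
T=\sum_{g\in F}w_gU_g,\qquad (U_gf)(x)=|g'|^{1/2}f(gx),
$$
where $F$ is a finite set of invertible rational affine maps. The $w_g$ are step functions with rational breakpoints and algebraic values.

For a nonempty finite set $\mathcal F$ of invertible rational affine maps, define a matrix $T_x$ indexed by $\mathcal F$. Its $(\gamma,g\gamma)$ entry is $w_g(\gamma x)$, and its other entries are zero. This matrix is a step function of $x$, so $n_{\mathcal F}=\operatorname{ess\,sup}_x\|T_x\|$ is computable. Put $\epsilon_g=|\{\gamma\in\mathcal F:g\gamma\notin\mathcal F\}|/|\mathcal F|$. We claim that
$$
n_{\mathcal F}\le\|T\|\le n_{\mathcal F}+\sum_g\epsilon_g\|w_g\|_\infty.\tag{6}
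$$

Distinct affine maps agree at no more than one point. We can thus choose an interval $J$ on which $T_x$ is constant with norm $n_{\mathcal F}$, and whose images under $\mathcal F\cup F\mathcal F$ are disjoint. The compression of $T$ to the normalized indicators of $\gamma J$, for $\gamma\in\mathcal F$, is $T_x$. This proves the lower bound.

For the upper bound, set $\xi_x=((U_\gamma f)(x))_{\gamma\in\mathcal F}$. Changes of variables give $\int\|\xi_x\|^2dx=|\mathcal F|\|f\|^2$ and
$$
\frac1{|\mathcal F|}\int\langle\xi_x,T_x\xi_x\rangle\,dx
=\sum_g(1-\epsilon_g)\langle f,w_gU_gf\rangle.
$$
Taking the supremum of $|\langle f,Tf\rangle|$ over unit vectors proves (6).

The rational affine group is solvable, hence amenable. By Følner's criterion, some $\mathcal F$ makes all $\epsilon_g$ as small as desired. Exhaustive search finds one. □

*Proof of Theorem 4.2.* The form of $1+\min(s,t)$ is $m^2+\|f\|^2$. Thus $\delta(C)$ is the bottom of the spectrum of the operator $\mathbf Q$ representing (2). Rational step functions give computable upper bounds converging to it.

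The bottom $\lambda(T)$ of the spectrum of $T$ equals $M-\|MI-T\|$ for any rational $M\ge\|T\|$. It is computable by Lemma B.1. By the Schur complement, a rational $\delta$ satisfies $\delta<\delta(C)$ exactly when
$$
\delta<\lambda(T),\qquad
c_0-\delta>\langle\eta,(T-\delta I)^{-1}\eta\rangle.
$$
When the first inequality holds, we can find a positive rational lower bound for $T-\delta I$. The Neumann series for the inner product then has rational terms and an explicit geometric tail. Both strict inequalities can therefore be confirmed whenever they hold. This gives lower bounds converging to $\delta(C)$.

Finally, let $\Pi$ project onto $\mathbb R\oplus L^2[0,1/2]$, and put $v=(0,\mathbf 1_{[1/2,1]})$. If $\delta(C)>0$, then
$$
\sigma^2(C)=\inf_{u=\Pi u}Q_C(v+u)
=\langle v,\mathbf Qv\rangle-\langle\Pi\mathbf Qv,(\Pi\mathbf Q\Pi)^{-1}\Pi\mathbf Qv\rangle.
$$
The inverse is taken on the range of $\Pi$, and the same Neumann argument applies. □

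## C PROOFS OF UNDECIDABILITY PROPERTIES

Every program below has a state $\mathsf{in}$ that no instruction enters. Let $E$ project onto that cell, and put
$$
B=I-E-A.
$$
Then $EA=EB=0$. We first encode halting by a quadratic form, and then encode real numbers by projections onto kernels.

### C.1 Validity

*Proof of Theorem 5.1.*

**Step 1: counters.** A subgroup of $\mathbb Q_{>0}$ is free abelian, so $\Gamma$ contains two multiplicatively independent elements. Their valuations at some pair of primes $\pi_1,\pi_2$ form a nonsingular integer matrix. Using its adjugate, we obtain $\alpha_1,\alpha_2\in\Gamma$ and an integer $\nu\ge1$ with
$$
v_{\pi_i}(\alpha_j)=\nu\,\mathbf 1\{i=j\}.
$$
For $k\ne0$, define counter $i$ to be $n_i(k)=\lfloor v_{\pi_i}(k)/\nu\rfloor$. It vanishes exactly when $\pi_i^\nu\nmid k$. Multiplication by $\alpha_i^{\pm1}$ changes it by $\pm1$ and preserves the other counter.

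A two-counter machine thus becomes a program with multipliers in $\Gamma$. Each run follows the machine faithfully, except that it disappears if its frequency ceases to be an integer.

**Step 2: a preamble.** Call the halting state of $\mathcal M$ $\mathsf{out}$. Precede $\mathcal M$ by these instructions, using new states.

- From $\mathsf{in}$, go to $\mathsf a$ if $\pi_2^\nu\nmid k$.
- At $\mathsf a$, multiply by $\alpha_2/\alpha_1$ if counter 1 is positive. Otherwise go to $\mathsf b$.
- At $\mathsf b$, multiply by $\alpha_1/\alpha_2$ if counter 2 is positive. Otherwise go to $\mathsf{mid}$.
- From $\mathsf{mid}$, go to the initial state of $\mathcal M$.

The first test also excludes $k=0$. A run from $(\mathsf{in},k)$ that survives the preamble visits $\mathsf{mid}$ exactly once. It does so at frequency $k$, after $2n_1(k)+3$ steps.

Give every instruction the same rational weight $\rho\in(0,1/2]$, small enough that $\|A\|\le1/2$. Define $T_\theta$ by
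$$
\langle f,T_\theta f\rangle
=200\|Bf\|^2+32\|f_{\mathsf{mid}}-\theta f_{\mathsf{in}}\|^2-\|f_{\mathsf{out}}\|^2.\tag{7}
$$
By Lemma 3.2, this is a quadratic polynomial in $\theta$ whose coefficients are self-adjoint rational echo operators with slopes in $\Gamma$. Let $C_0,C_1,C_2$ be their surfaces. We must show that $T_{\theta_N}\succeq0$ exactly when $N\notin\mathcal H$.

**Step 3: halting gives negativity.** Suppose that the run on input $N$, including the preamble, halts after $L$ steps. Let $D$ be the product of the denominators of all multipliers, with all factors $\pi_1,\pi_2$ removed. Start at $k=\pi_1^{\nu N}D^L$. Every valuation remains nonnegative for $L$ steps, so this run reaches $\mathsf{out}$.

For $f=(I-A)^{-1}e_{\mathsf{in},k}$, we have
$$
Bf=0,\qquad f_{\mathsf{mid}}=\theta_Nf_{\mathsf{in}},\qquad
\|f_{\mathsf{out}}\|=\rho^L.
$$
Hence (7) is negative.

**Step 4: nonhalting gives positivity.** Suppose $N\notin\mathcal H$. Decompose an arbitrary $f$ as
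$$
f=u+v,\qquad u=(I-A)^{-1}Ef,\qquad v=(I-A)^{-1}Bf.
$$
Then $\|v\|\le2\|Bf\|$. Let $\mathcal K$ be the set of starting frequencies whose runs reach $\mathsf{out}$. For $k\in\mathcal K$, we have $n_1(k)\ne N$, and therefore
$$
u_{\mathsf{mid}}(k)=\theta_{n_1(k)}f_{\mathsf{in}}(k),\qquad
\theta_{n_1(k)}\le2|\theta_{n_1(k)}-\theta_N|.
$$
Every run from $\mathsf{in}$ to $\mathsf{out}$ passes through $\mathsf{mid}$. Thus $u_{\mathsf{out}}$ is the $\mathsf{out}$ component of
$$
(I-A)^{-1}\sum_{k\in\mathcal K}u_{\mathsf{mid}}(k)e_{\mathsf{mid},k}.
$$
These facts give $\|u_{\mathsf{out}}\|\le4\|u_{\mathsf{mid}}-\theta_Nf_{\mathsf{in}}\|$. Consequently,
$$
\|f_{\mathsf{out}}\|
\le4\|f_{\mathsf{mid}}-\theta_Nf_{\mathsf{in}}\|+5\|v\|
\le4\|f_{\mathsf{mid}}-\theta_Nf_{\mathsf{in}}\|+10\|Bf\|.
$$
Squaring and using $(x+y)^2\le2x^2+2y^2$ shows that (7) is nonnegative. □

*Proof of Corollary 5.2.* If $\Gamma$ is cyclic, its generator greater than one has an integer positive power. That generator is therefore an integer, and Theorem 4.1 gives statements 2 and 3.

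Otherwise Theorem 5.1 contradicts statement 2. It also contradicts statement 3, since a semialgebraic set of values of $\theta$ is a finite union of points and intervals. This would make $\mathcal H$ finite or cofinite. □

*Proof of Corollary 5.3.* For part 1, use $\alpha_1=2$ and $\alpha_2=3$. Assign distinct primes $r_q\ge5$ to the states. Define a partial isometry $V$ by $Ve_{q,k}=e^{2\pi ir_qkx}$ if $k$ is coprime to all these primes, and by zero otherwise.

Put $T'=VT_{\theta_N}V^*$. This is PSD when $N\notin\mathcal H$. When $N\in\mathcal H$, the negative vector in Step 3 uses only frequencies $2^i3^j$. It lies in the initial space of $V$, so $T'$ is not PSD.

By the proof of Lemma 3.2, $T'$ is a rational combination of words in the operators $M_a,M_a^*$ on a single circle. Such a word multiplies frequencies by a fixed positive rational on some subgroup $a\mathbb Z$, and annihilates the others. It therefore equals $M_bM_a^*$ for some positive integers $a,b$. Moreover,
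$$
\langle\chi_s,M_bM_a^*\chi_t\rangle
=-\frac1{2ab}\sum_{j=-b}^{a}
\big(|at-bs-j|-|at-j|-|bs+j|+|j|\big).
$$
Indeed, both sides vanish on the axes. Both have mixed derivative equal to the measure $a^{-1}ds$ on the chords $at-bs\in\mathbb Z$. Clearing denominators in $C_{T'}$ gives the required form.

For part 2, positivity on all sets of a given size is a first-order statement over the reals, and is decidable (Tarski, 1951). A computable bound on the size of a negative witness would therefore decide $\mathcal H$. □

### C.2 Thresholds and Forecasting

**Lemma C.1 (From projections to surfaces).** *Let $B$ be any rational echo operator and $h$ a rational step function. Put $\Delta=\|\Pi_{\ker B}h\|^2$. One can construct*

1. *a rational surface with threshold $-\Delta$;*
2. *a valid rational surface with $C(1,1)=\|h\|^2$ and $\sigma^2(C)=\Delta$.*

*If $B$ has slopes in $\Gamma$, both surfaces belong to $\mathcal S_\Gamma$.*

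*Proof.* The number $\Delta$ is the squared distance from $h$ to the range of $B^*$.

For part 1, take $C(s,t)=\langle h+B^*\chi_s,h+B^*\chi_t\rangle$. Then $Q_{C+x}(m,f)=\|mh+B^*f\|^2+xm^2$. This form is nonnegative exactly when $x\ge-\Delta$.

For part 2, use the zooms $X_0,X_1$ with base two, and set
$$
Zf=B^*X_0f+(h-B^*\mathbf 1)\,X_1f.
$$
This is a rational echo operator, and $C=C_{Z^*Z}$ is valid. We have $Z\chi_1=h$ and $Z\chi_t=B^*\chi_{2t}$ for $t\le1/2$. The latter vectors span a dense subspace of the range of $B^*$, so the forecast error is $\Delta$. The slopes contributed by the zooms cancel in $Z^*Z$. □

**Lemma C.2 (Encoding a real number).** *For every upper semicomputable $r>0$, there are a rational echo operator $B$, a rational step function $h$ and a rational $\kappa>0$ such that $r=\kappa\|\Pi_{\ker B}h\|^2$.*

*Proof.* Choose a rational $\lambda$ with $\lambda/r>28/9$. The positive number $\frac34(\lambda/r-28/9)$ is lower semicomputable. It is the limit of a computable strictly increasing sequence of dyadic rationals starting at zero. Splitting each increment into powers of $1/4$ gives a computable sequence of integers $j_i\ge0$ with
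$$
\frac\lambda r=\frac{28}9+\frac43\sum_{i\ge1}4^{-j_i}.\tag{8}
$$

**Step 1: the program.** Take a deterministic counter machine that starts at $\mathsf{in}$ with zero counters, never returns there, and runs forever. Arrange that its $i$th visit to a marked state has $j_i$ in a counter $J$. Add three counters $K,K',U$, and store every counter as the exponent of its own prime.

Give each machine instruction weight $1/2$, and make it increment both $K$ and $K'$. Add the following side instructions. A *dead end* is a new state with no outgoing instruction.

| Source and test | Action | Weight |
|---|---|---|
| Unmarked machine state | Go to each of three dead ends | $2/3$ each |
| Marked state | Go to $\mathsf{down}$ | $1$ |
| $\mathsf{down}$, $J>0$ | Decrement $J$ | $1/2$ |
| $\mathsf{down}$, $J=0$ | Go to each of four dead ends | $1,\ 2/3,\ 1/3,\ 1/3$ |
| $\mathsf{down}$, $J=0$, $K>0$ | Decrement $K$ and go to $\mathsf{up}$ | $2$ |
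| $\mathsf{up}$, $K>0$ | Decrement $K$ | $2$ |

Finally, make every instruction increment $U$. Require every instruction leaving $\mathsf{in}$ to test that the frequency is coprime to all counter primes. Call such frequencies *initial*.

**Step 2: the norm of a run.** For an initial frequency $u$, put $z_u=\sum_{n\ge0}A^ne_{\mathsf{in},u}$. The nodes of this branching run are distinct basis vectors, since the state together with $K'$ and $U$ identifies a node.

The machine node at time $t$ has squared coefficient $4^{-t}$. If it is unmarked, its side branches contribute $\frac43 4^{-t}$ to the squared norm. If it is marked and $J=j$, they contribute
$$
4^{-t}\sum_{n=0}^{j}4^{-n}
+\frac53\,4^{-t-j}
+4^{-t-j}\sum_{n=1}^{t}4^n
=\frac43\,4^{-t}+\frac43\,4^{-j}.
$$
Summing over $t\ge0$ and using (8) gives $\|z_u\|^2=\lambda/r$. In particular, the series converges and $Bz_u=0$. Different $z_u$ have disjoint supports, because instructions change only the exponents of the counter primes.

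**Step 3: the kernel.** If $Bz=0$, then for every $n$,
$$
z=\sum_{i<n}A^iEz+A^nz.
$$
At a fixed nonzero frequency, the last term vanishes once $n$ exceeds the value of $U$. It follows that
$$
z-\sum_{u\text{ initial}}z_{\mathsf{in}}(u)z_u
$$
is supported on frequency zero and on the noninitial frequencies of $\mathsf{in}$. This remainder is orthogonal to every $z_u$ and to every $e_{\mathsf{in},u}$ with $u$ initial.

Place $h=\prod_\pi(I-P_\pi)\mathbf 1_{[0,1/2]}$ in the cell $\mathsf{in}$, with the product over all counter primes. This rational step function has only initial frequencies. It is nonzero, since its coefficient at frequency one is nonzero. Therefore
$$
\|\Pi_{\ker B}h\|^2
=\sum_u\frac{|\langle h,z_u\rangle|^2}{\|z_u\|^2}
=\frac r\lambda\|h\|^2.
$$
Take $\kappa=\lambda/\|h\|^2$. □

*Proof of Theorem 5.4.* The rationals below a finite threshold are exactly those $x$ for which $C+x$ is invalid. Searching for rational witnesses enumerates them, so the threshold is lower semicomputable.

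Conversely, let $\xi$ be lower semicomputable, and choose a rational $a>\xi$. Apply Lemmas C.2 and C.1 with $r=a-\xi$, and multiply the surface by $\kappa$. Its threshold is $-r$. Subtracting $a$ from it gives threshold $\xi$.

For a valid rational surface, the forecast errors from the nested dyadic grids of $[0,1/2]$ are computable rationals. They decrease to $\sigma^2(C)$ by mean-square continuity. Conversely, the two lemmas realize every positive upper semicomputable real. The zero surface realizes zero. □

*Proof of Theorem 5.5.* Use the program of Theorem 5.1 with $\alpha_1=2$ and $\alpha_2=3$. Replace its first test by
$$
2^N\mid k,\qquad 2^{N+1}\nmid k,\qquad 3\nmid k.
$$
Choose $\rho$ small enough that $\|A\|\le\epsilon/2$. Let $S$ translate the cell $\mathsf{out}$ onto $\mathsf{in}$ and annihilate the other cells. Put $B'=B+S$. Since $EB=0$,
$$
\ker B'=\{f:f=(I-A)^{-1}Ef,\ f_{\mathsf{out}}=0\}.
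$$
Place $h=M_{2^N}(I-P_2)(I-P_3)\mathbf 1_{[0,1/2]}$ in the cell $\mathsf{in}$. This is a nonzero rational step function whose frequencies have the form $2^Nu$, with $u$ coprime to six.

Suppose $N\in\mathcal H$. All runs passing the first test halt, at frequencies $2^i3^ju$ with $i,j$ independent of $u$. These frequencies are distinct. Thus every $f\in\ker B'$ has $f_{\mathsf{in}}(2^Nu)=0$ for all such $u$, and $\Pi_{\ker B'}h=0$.

Suppose $N\notin\mathcal H$. Then $z=(I-A)^{-1}h$ belongs to $\ker B'$. It satisfies $\langle z,h\rangle=\|h\|^2$ and $\|z\|\le\|h\|/(1-\epsilon/2)$. Hence
$$
\|\Pi_{\ker B'}h\|^2\ge\frac{\|h\|^4}{\|z\|^2}\ge(1-\epsilon)\|h\|^2.
$$
Apply part 2 of Lemma C.1 to $B'$ and $h$, and divide the resulting surface by the rational number $\|h\|^2$. □
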